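# Estimating the Error of Distributed Newton Methods: The Trade-off Between Rounds and Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton decrement is the standard measure of how far an iterate is from optimal, but when data are distributed, it can only be estimated by communicating. We study how much communication this takes. Suppose that $n$ observations in $\mathbb R^d$ are split at random among $m$ workers, that each worker broadcasts $b$ bits per round, and that all leverage scores are at most $L/n$. When each worker holds at least of order $L\log^2 n$ observations, the answer is governed by

$$\rho=\frac Ln\,\min\Big\{\sqrt m,\ \frac{d^2}{b}\Big\}.$$

Provided that a message can hold one vector, we give protocols whose relative error falls by a factor of $\rho$ per round, up to logarithms and powers of the number of rounds. Our main result is a matching lower bound for *arbitrary interactive protocols*. It holds when $L\ge3d$ and both $m$ and $d^2/b$ exceed a fixed power of these same factors. When $n$, $m$ and $d^2/b$ grow polynomially in $d$, and $\log d\ll\log(1/\varepsilon)\le d^{o(1)}$, the optimal number of rounds for relative error $\varepsilon$ is $(1+o(1))\log(1/\varepsilon)/\log(1/\rho)$. Computing the Newton step takes twice as many. In this regime, longer messages give no leading-order benefit until $b\approx d^2/\sqrt m$.

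## 1. Introduction

Distributed Newton methods replace the global Hessian with approximations that workers can form locally. This saves communication, but it leaves the user uncertain about the accuracy of the step, and about the decrement that decides when to stop. Chen & Lopes (2020) addressed this uncertainty with a bootstrap, in which each worker sends a few extra vectors and the server returns an error bar. They identified the accumulation of bias across workers as a central difficulty.

Their work raises a question that is not specific to the bootstrap: *for a given amount of communication, how accurately can any method estimate the decrement?* A user who needs more accuracy can correct the bias, run more rounds, or send longer messages. To choose among these options, one needs to know what each of them can achieve.

We answer this question for randomly partitioned data, in the ranges stated in Section 3. There is a threshold at $b\approx d^2/\sqrt m$ bits per message. Below it, bias-corrected averaging with one vector per message has the optimal rate. This remains so even when the workers jointly transmit enough bits to describe many Hessians in every round. Above the threshold, the optimal rate is attained by letting each worker report a few columns of its local Hessian.

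### 1.1. Background and Setting

Consider an objective
$$f(w)=\tfrac1n\textstyle\sum_{i=1}^n\varphi_i(a_i^\top w)+\varphi_0(w),\qquad w\in\mathbb R^d,$$
where $n\ge d$, and the functions $\varphi_0,\dots,\varphi_n$ are convex and twice differentiable. Fix a point $w$, and let $g=\nabla f(w)\neq0$. The Hessian at $w$, assumed to be positive definite, is
$$H=\tfrac1n\textstyle\sum_{i=1}^n x_ix_i^\top+\Gamma,\qquad x_i=\sqrt{\varphi_i''(a_i^\top w)}\,a_i,\qquad\Gamma=\nabla^2\varphi_0(w).$$
We call the vectors $x_i$ *rows*. The Newton step and the squared decrement are
$$\Delta=H^{-1}g,\qquad\delta^2=g^\top H^{-1}g.$$
If $f$ is quadratic, then its optimality gap at $w$ is $\delta^2/2$. If $f$ is self-concordant and $\delta\le0.68$, then the gap is at most $\delta^2$ (Boyd & Vandenberghe, 2004, §9.6.3).

**Distributed data.** The rows are partitioned uniformly at random among $m\ge2$ workers, with $t=n/m$ rows each. The *Hessian of a set of rows* is $\Gamma$ plus the average of $x_ix_i^\top$ over that set. Worker $j$ has Hessian $H_j$, so that $H=\frac1m\sum_jH_j$. The GIANT algorithm (Wang et al., 2018) approximates $\Delta$ by $\frac1m\sum_jH_j^{-1}g$.

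### 1.2. Problem Formulation

**Protocols.** All parties know $g$ and $\Gamma$, and they share random coins. In each of $k$ rounds, the workers simultaneously write $b$ bits each on a public board. A message may be any measurable function of the worker's rows, the earlier messages and the shared information. The output is a function of the board and the shared information. Local computation is unrestricted.

**Error measures.** With $\|v\|_H^2=v^\top Hv$, we measure the accuracy of outputs $\widehat\delta^2$ and $\widehat\Delta$ by
$$\varepsilon_{\rm dec}=|\widehat\delta^2-\delta^2|/\delta^2,\qquad\varepsilon_{\rm step}=\|\widehat\Delta-\Delta\|_H/\delta.$$
The data are deterministic, and probabilities refer to the partition and the coins.

### 1.3. Related Work and Contributions

Chen & Lopes (2020) prove a coverage guarantee for bootstrap estimates of $\varepsilon_{\rm dec}$ when workers sample independently. Narahara et al. (2026) develop bootstrap error estimates for sketched ridge regression. These results concern particular estimators.

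Several upper bounds are known for the step. Let $L$ bound $\max_ix_i^\top H^{-1}x_i$. Up to logarithms, the guarantee of Wang et al. (2018) reduces the error by $\sqrt{L/n}+L/t$ per iteration, which takes two of our rounds. For a partition, the first-order errors of the workers cancel (Shamir et al., 2014; Fan et al., 2023), leaving $L/t$. This remaining term reflects inversion bias. Bias corrections have been studied by Dereziński & Mahoney (2019), Niu et al. (2025), and Liu & Schäfer (2026). Another line of work transmits compressed Hessians (Safaryan et al., 2022).

As for lower bounds, Arjevani & Shamir (2015) treat multiple rounds under a linear-span restriction, and a single round without it. Their instances are not random partitions, and they ask for multi-round bounds with no structural assumption. Lee et al. (2015) allow random partitions but retain a span restriction. Tsitsiklis & Luo (1987) and Ghadiri et al. (2024) bound the total number of bits.

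Our main contribution is Theorem 2, a multi-round lower bound with no structural assumption. It applies even when the output is the single number $\delta^2$. Together with Theorem 1, it identifies the joint dependence of the rate on $n,m,L$ and $b$. We are not aware of an earlier result that locates the threshold $d^2/\sqrt m$.

The proof draws on pointer chasing (Nisan & Wigderson, 1993) and on Fisher information bounds under communication constraints (Barnes et al., 2020). It also conditions on a few random coordinates, as in Montanari (2008) and Raghavendra & Tan (2012). Here the coordinates are workers, and they are used to find a direction about which the remaining workers say little.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Differential entropy and mutual information, in nats, are written $h$ and $\mathrm I$. A *standard Gaussian* vector or matrix has independent $N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between appearances.

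## 2. Methods

### 2.1. Error Estimation from Residuals

Given an approximate inverse $\Phi$ of $H$, start from $\Delta^{(0)}=0$ and iterate
$$\Delta^{(i+1)}=\Delta^{(i)}+\Phi\big(g-H\Delta^{(i)}\big).\tag{1}$$
Each iteration multiplies the step error by at most $\operatorname{err}(\Phi)=\|I-H^{1/2}\Phi H^{1/2}\|$, and each product with $H$ takes one round. For the final iterate $\widehat\Delta$, we use
$$\widehat\delta^2=2g^\top\widehat\Delta-\widehat\Delta^\top H\widehat\Delta=\delta^2-\|\widehat\Delta-\Delta\|_H^2.\tag{2}$$

**Remark.** Let $r=g-H\widehat\Delta$. If every $H_j$ is invertible, then convexity of matrix inversion gives
$$\widehat\delta^2\le\delta^2\le\widehat\delta^2+\tfrac1m\textstyle\sum_jr^\top H_j^{-1}r.$$
Thus, in exact arithmetic, one more round yields an interval that is valid for every such partition. If $H_j\succeq H/2$ for all $j$, then its width is at most twice the actual error.

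### 2.2. Short Messages

The first choice of $\Phi$ uses a stochastic Neumann series, as in Agarwal et al. (2017), to remove the inversion bias. Rotating the roles of the batches preserves the first-order cancellation across workers.

**Algorithm 1** (bias-corrected averaging)

**Setup:** Let $q=\lceil\log_2m\rceil+1$. Each worker randomly splits its rows into batches of nearly equal sizes $t_0,\dots,t_q$, with Hessians $G_0,\dots,G_q$. Indices are taken modulo $q+1$.

**Input:** A public vector $r$.

1. For $\ell=0,\dots,q$, each worker computes
$$u_\ell=G_\ell^{-1}\sum_{i=0}^q(I-G_{\ell+1}G_\ell^{-1})\cdots(I-G_{\ell+i}G_\ell^{-1})\,r,$$
where the empty product is $I$.
2. Each worker sends $\sum_\ell(t_{\ell+1}/t)u_\ell$.

**Return:** The average $\Phi_1r$ of the messages.

### 2.3. Long Messages

Suppose that a message holds $\beta\le d$ vectors, and that $\nu=\lceil d/\beta\rceil\le m$. The second method assembles an approximate Hessian from disjoint sets of columns, in the manner of the permutation compressors of Szlendak et al. (2022).

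**Algorithm 2** (column assembly)

1. Each worker $j$ sends $\beta$ independent $N(0,H_j)$ vectors. Let $H_0$ be the average of all $m\beta$ outer products.
2. Split the coordinates into $\nu$ sets of size at most $\beta$, with coordinate projections $P_1,\dots,P_\nu$. Using fresh coins, split the workers into $\nu$ groups of nearly equal sizes $m_1,\dots,m_\nu$.
3. Each worker $j$ in group $i$ sends the nonzero columns of $H_jH_0^{-1/2}P_i$.

**Return:** $\Phi_2=\widehat H^{-1}$, where
$$\widehat H=\sum_{i=1}^\nu\frac1{m_i}\sum_{j\in\text{group }i}H_jH_0^{-1/2}P_iH_0^{1/2}.$$

### 2.4. Computational Cost

Algorithm 1 costs each worker $O(td^2+qd^3)$ operations once, and $O(q^2d^2)$ per application by Horner's rule. An iteration of (1) then takes two rounds. Algorithm 2 takes two rounds of setup and $O(m\beta d^2+d^3)$ operations at the server. Afterwards $\Phi_2$ is public, so an iteration takes one round.

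## 3. Theory

**Theoretical setup.** For $L\ge1$ and $\kappa\ge2$, let $\mathcal C(L,\kappa)$ be the class of instances satisfying
$$\max_ix_i^\top H^{-1}x_i\le L,\qquad\kappa^{-1}I\preceq H\preceq\kappa I.$$
Under ridge regularization, the maximum above is the product of ridge coherence and effective dimension that appears in Chen & Lopes (2020). The parameter $\kappa$ only affects numerical precision. Recall that
$$\rho=\frac Ln\min\Big\{\sqrt m,\frac{d^2}b\Big\}.$$

**Theorem 1 (upper bound).** *There is an absolute constant $C$ such that the following holds. Suppose that $k\ge3$, $t\ge CL\log^2n$, and $Ckd\log(\kappa n)\le b\le d^2$. Put $\rho_+=\rho\,(2k\log(\kappa n))^C$. Then there is a $k$-round protocol that, on every instance in $\mathcal C(L,\kappa)$, satisfies*
$$\varepsilon_{\rm dec}\le\rho_+^{\,k-2}\qquad\text{and}\qquad\varepsilon_{\rm step}\le\rho_+^{(k-2)/2}$$
*with probability at least $1-1/n$.*

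Our main result shows that this rate cannot be substantially improved.

**Theorem 2 (lower bound).** *There is an absolute constant $C$ such that the following holds. Suppose that $k,b\ge1$, and*
$$L\ge3d,\qquad t\ge CL\log n,\qquad\min\{\sqrt m,\,d^2/b\}\ge(2k\log n)^C.$$
*Put $\rho_-=\rho\,(2k\log n)^{-C}$. For every $k$-round protocol:*

*(a) There is an instance in $\mathcal C(L,2)$ on which $\mathbb P\big(\varepsilon_{\rm dec}\le n^{-5}\rho_-^{\,k}\big)<0.9$.*

*(b) There is an instance in $\mathcal C(L,2)$ on which $\mathbb P\big(\varepsilon_{\rm step}\le\rho_-^{(k+1)/2}\big)<0.9$.*

*The instances come from quadratic objectives with $\Gamma=0$.*

Let $k_{\rm dec}(\varepsilon)$ and $k_{\rm step}(\varepsilon)$ be the smallest numbers of rounds that achieve error $\varepsilon$ with probability at least $0.9$ throughout $\mathcal C(L,\kappa)$.

**Corollary 1.** *Fix $c_0>0$ and let $d\to\infty$, with $n,\kappa\le d^{O(1)}$, $L\ge3d$, $t\ge CL\log^2n$ and $m\ge d^{c_0}$. Suppose that*
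$$\frac{\log(1/\varepsilon)}{\log d}\to\infty,\qquad\log(1/\varepsilon)=d^{o(1)},\qquad d\log^2(1/\varepsilon)\le b\le d^{2-c_0}.$$
*Then*
$$k_{\rm dec}(\varepsilon)=(1+o(1))\frac{\log(1/\varepsilon)}{\log(1/\rho)},\qquad k_{\rm step}(\varepsilon)=(2+o(1))\frac{\log(1/\varepsilon)}{\log(1/\rho)}.$$

*Proof.* Since $1/n\le\rho\le m^{-1/2}$, we have $\log(1/\rho)\asymp\log d$. Take any $k\asymp\log(1/\varepsilon)/\log d$. Then $k\to\infty$ and $k=d^{o(1)}$, so both theorems apply, and $\log(1/\rho_\pm)=(1+o(1))\log(1/\rho)$. The factor $n^{-5}$ accounts for only $O(1)$ rounds. ∎

**Remarks.** As an example, take $L=3d$, $m=d$ and $t=d^{3/2}$. The guarantee for GIANT reduces the step error by about $d^{-1/2}$ every two rounds. The optimal factor is about $d^{-1}$ for all message lengths between one vector and $d^{3/2}$ bits. It then improves steadily, approaching $d^{-3/2}$ as $b$ approaches $d^2$.

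To see where the threshold comes from, consider a Hessian that hides a chain of random matrices. Each worker sees each matrix with signal-to-noise ratio $\chi/m$ per entry. A larger $\chi$ makes the chain contribute more to the decrement, and a protocol can follow one link per round. There are two evident shortcuts. Workers can multiply consecutive links locally and average, which succeeds when $\chi\gtrsim\sqrt m$. They can also publish the links, which succeeds when $\chi b\gtrsim d^2$. The proof shows that when $\chi$ is somewhat below both thresholds, no shortcut of any kind exists.

**Scope.** The results concern the Newton system at a point chosen independently of the partition. For a quadratic objective, this is the whole optimization problem. The lower bound does not cover bounded $m$, and neither theorem covers $t<L$. Because of the factor $n^{-5}$, part (a) is sharp only at high accuracy. We have not optimized the powers of $k$ and $\log n$, and we report no experiments.

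## Appendix A. Proof of Theorem 1

We use two matrix concentration inequalities. Both extend from symmetric matrices to general ones by dilation.

**Fact 1** (Mackey et al., 2014, Corollary 10.3). Let $(A_{uv})$ be an $N\times N$ array of $d\times d$ matrices with total sum zero and $\|A_{uv}\|\le R$. Put $\sigma^2=N^{-1}\max\{\|\sum A_{uv}A_{uv}^\top\|,\|\sum A_{uv}^\top A_{uv}\|\}$. For a uniform permutation $\pi$,
$$\mathbb P\big(\|\textstyle\sum_uA_{u\pi(u)}\|\ge x\big)\le4d\exp\big(-cx^2/(\sigma^2+Rx)\big).$$

**Fact 2** (Tropp, 2012, Theorem 7.1). If $d\times d$ martingale differences have norms at most $c_1,c_2,\dots$, then their sum has norm at least $x$ with probability at most $4d\exp(-cx^2/\sum c_i^2)$.

The matrices $H^{-1/2}(x_ix_i^\top+\Gamma-H)H^{-1/2}$ sum to zero and have norm at most $L$. The average of their squares is at most $LI$. By Fact 1, the Hessian $G$ of a uniform subset of $u\ge L\log n$ rows therefore satisfies
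$$\|H^{-1/2}(G-H)H^{-1/2}\|\le C\sqrt{L\log n/u}\tag{3}$$
with probability at least $1-n^{-10}$.

**Lemma 1.** *If $t\ge CL\log^2n$, then with probability at least $1-n^{-2}$,*
$$\operatorname{err}(\Phi_1)\le\min\big\{\tfrac12,\ CL\sqrt m\,\log^{5/2}(n)/n\big\}.$$

*Proof.* Change coordinates so that $H=I$. Let $\eta=C\sqrt{qL\log n/t}\le1/10$. By (3), all the matrices $E_\ell=G_\ell-I$, at all workers, have norm at most $\eta$ with probability at least $1-n^{-9}$.

Fix a worker and an index $\ell$. Put $P=G_\ell^{-1}$ and $R_i=I-G_{\ell+i}P$, so that $\|R_i\|\le3\eta$. Define
$$\Psi_i=P\Big(\sum_{i'<i}R_1\cdots R_{i'}+R_1\cdots R_iG_\ell\Big).$$
Then $\Psi_0=I$ and $\Psi_i-\Psi_{i-1}=-PR_1\cdots R_{i-1}E_{\ell+i}$. Telescoping gives
$$P\sum_{i=0}^qR_1\cdots R_i=I-E_{\ell+1}+\sum_{i=1}^qW_iE_{\ell+i}-PR_1\cdots R_qE_\ell,\tag{4}$$
where $W_1=I-P$ and $W_i=-PR_1\cdots R_{i-1}$ for $i\ge2$. Note that $\|W_i\|\le C\eta2^{-i}$.

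The last term of (4) has norm at most $2\eta(3\eta)^q\le6\eta^2/m$. The terms $E_{\ell+1}$, weighted by $t_{\ell+1}/t$ and summed over $\ell$ and all workers, add up to $\sum_j(H_j-I)=0$.

To handle the remaining terms, fix $\ell$, and divide the workers into two sets of size at most $2m/3$. For either set, expose the batches worker by worker, in the order $\ell,\ell+1,\dots$. Each $W_i$ is determined before $E_{\ell+i}$ is exposed. Replace $W_i$ or $E_{\ell+i}$ by zero whenever it violates its norm bound.

Before this truncation, the conditional mean of $E_{\ell+i}$ is the Hessian of the unexposed rows minus $I$. At least $n/3$ rows are unexposed, so (3) bounds its norm by $\eta/\sqrt m$. By Markov's inequality, the conditional probability that $\|E_{\ell+i}\|>\eta$ is at most $n^{-3}$, except on an event of probability $n^{-7}$. Since $\|E_{\ell+i}\|\le L\le n$ always, the truncated conditional mean then has norm at most $2\eta/\sqrt m$.

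The conditional means thus contribute at most $C\eta^2\sqrt m$ to the sum over workers. By Fact 2, the centered terms contribute at most $C\eta^2\sqrt{m\log n}$ with probability at least $1-n^{-10}$. A union bound gives $\operatorname{err}(\Phi_1)\le C\eta^2\sqrt{\log n/m}$. Both claimed bounds follow, because $q\le C\min\{\log n,\sqrt m\}$. ∎

**Lemma 2.** *If $t\ge CL\log^2n$ and $\max\{\nu,C\log n\}\le\sqrt m$, then with probability at least $1-n^{-2}$,*
$$\operatorname{err}(\Phi_2)^2\le\min\big\{\tfrac14,\ CL\nu\log^2(n)/n\big\}.$$

*Proof.* Put $\tau=C\sqrt{L\log n/t}$, and condition on a partition for which every $H_j$ satisfies (3). The first-round vectors are independent and Gaussian, with covariances that are at most $2H$ and average to $H$. There are $m\beta\ge d\sqrt m\ge Cd\log n$ of them. Bernstein's inequality on a $1/4$-net of the sphere gives $H/2\preceq H_0\preceq2H$ with probability at least $1-n^{-10}$. Condition on such an $H_0$.

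The matrices $E_j=H_0^{-1/2}(H_j-H)H_0^{-1/2}$ sum to zero and have norm at most $2\tau$. Moreover,
$$H_0^{-1/2}(\widehat H-H)H_0^{-1/2}=\sum_i\sum_{j\in\text{group }i}E_jP_i/m_i.$$
Apply Fact 1 to the random assignment of workers to positions in groups. Since $m_i\ge m/(2\nu)$, we may take $R=4\tau\nu/m$. The two variance matrices are
$$\frac1m\sum_jE_j\Big(\sum_i\frac{P_i}{m_i}\Big)E_j\qquad\text{and}\qquad\sum_i\frac1{m_i}P_i\Big(\frac1m\sum_jE_j^2\Big)P_i,$$
and each has norm at most $8\tau^2\nu/m$. Because $\nu\log n\le m$, we obtain $\|H^{-1/2}(\widehat H-H)H^{-1/2}\|\le C\tau\sqrt{\nu\log n/m}\le1/4$. Inversion at most doubles this bound. ∎

**Completion of the proof.** Normalize $\|g\|=1$, and use words of $Ck\log(\kappa n)$ bits. Let $\beta$ be the number of vectors that fit in a message. Then $\nu\le C(d^2/b)k\log(\kappa n)$.

If $\max\{\nu,C\log n\}\le\sqrt m$, use Algorithm 2. In $k-1$ rounds it completes $k-2$ iterations of (1), and $\operatorname{err}(\Phi_2)^2\le\rho_+/16$.

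Otherwise, $\sqrt m\le C(d^2/b)k\log(\kappa n)$, and we use Algorithm 1. In $k-1$ rounds it completes $\lfloor k/2\rfloor$ iterations, and $\operatorname{err}(\Phi_1)\le\min\{1/2,\rho_+/16\}$.

In either case, the last round evaluates (2). With probability at least $1-1/n$, the bounds above hold and all transmitted numbers are at most $(\kappa n)^C$ in absolute value. They can therefore be rounded to precision $(\kappa n)^{-Ck}$. Each iteration is a contraction, so rounding adds at most $n^{-k}$ to both relative errors. This is absorbed by the constants, since $\rho\ge1/n$. ∎

## Appendix B. A Hidden Chain of Gaussian Matrices

This appendix contains the main argument. The standard bounds on Gaussian matrices used here and in Appendix C can be found in Vershynin (2018).

Fix an even integer $p$, a number $\theta>0$, and $K\le k+1$. For $r\le K$ and $j\le m$, let $M_r,N_{rj},N'_{rj}$ be independent $p\times p$ standard Gaussian matrices, and put
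$$T_{rj}=\theta M_r+N_{rj},\qquad X_{rj}=T_{rj}+N'_{rj},\qquad\chi=m\theta^2.$$
The variables with index $r$ form *layer $r$*. Worker $j$ receives $X_{1j},\dots,X_{Kj}$. Worker 1 also receives an independent $(p/2)\times(p/2)$ standard Gaussian matrix $B$, which counts as one further layer.

Starting from a fixed unit vector $v_0$, define
$$v_r=M_rv_{r-1}/\|v_{r-1}\|.$$
For $r\ge1$, the vector $v_r$ is standard Gaussian.

Fix a deterministic $k$-round protocol. Write $\Pi_r$ for the board after $r$ rounds, and put $\bar b=kb$.

**Product structure.** The inputs that produce a given value of $\Pi_r$ form a product set over the workers. Indeed, each worker only has to produce its own messages in response to the earlier board.

Now single out one input matrix of worker $j$. Condition on $\Pi_r$, on all other inputs, and on all the matrices $M$ and $T$. The chosen matrix then has its Gaussian law restricted to a set $\Omega$, and

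- **(P1)** the set $\Omega$ is determined by $\Pi_{r-1}$, the $r$-th message of worker $j$, and the other inputs of worker $j$;
- **(P2)** the expected relative entropy of the restricted law with respect to the unrestricted one is at most $\bar b$.

For (P2), the expectation equals the conditional entropy of $\Pi_r$. Given all other inputs, $\Pi_r$ is determined by the messages of worker $j$, so it takes at most $2^{\bar b}$ values.

For a set $J$ of workers, let $\mathcal G_r(J)$ consist of $\Pi_{r-1}$, all layers other than $r$, and $(T_{rj},X_{rj})_{j\in J}$.

**Proposition 1.** *Let $s$ be an integer with $1\le s\le\min\{\sqrt m,p^2\}$, and put $\mathrm I_r=\max_{|J|\le s}\mathrm I(v_r;\mathcal G_r(J))$. For $1\le r\le K$,*
$$\mathrm I_r\le Crp\Big(\frac{s\bar b}{p^2}+\frac{\chi\log(1+s)}s\Big).$$

*Proof.* For $r=1$, the Gaussian channel formula gives $\mathrm I_1=\frac p2\log(1+s\theta^2)\le p\chi/(2s)$.

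We now bound $\mathrm I_{r+1}-\mathrm I_r$. Fix $J'$ with $|J'|\le s$, put $u=v_r/\|v_r\|$, and drop the index $r+1$ from the matrices in layer $r+1$. Thus $v_{r+1}=Mu$.

*Step 1: the directions revealed by one worker.* Given $\Pi_r$ and the other layers, the constraint on layer $r+1$ is that $X_j\in\Omega_j$ for every $j$, with $\Omega_j$ as in (P1). Let $\phi$ be the standard Gaussian density, and define
$$\psi_j(T)=\int_{\Omega_j}\phi(X-T)\,dX,\qquad Y_j=\nabla\log\psi_j(T_j).$$
The matrix $Y_j$ is the mean of $N_j'$ under the restricted law. A law with mean $y$ has relative entropy at least $\|y\|^2/2$ with respect to the standard Gaussian. So (P2) and Jensen's inequality give
$$\mathbb E\|Y_j\|_F^2\le2\bar b,\qquad\mathbb E(\|Y_j\|^2-9p)_+\le\mathbb E(\|N_j'\|^2-9p)_+\le6e^{-p/2}.$$
Obtain $\Lambda_j$ from $Y_j^\top Y_j/(9p)$ by truncating its eigenvalues at $1$. Then
$$0\preceq\Lambda_j\preceq I,\qquad\mathbb E\operatorname{tr}\Lambda_j\le\bar b/p,\qquad Y_j^\top Y_j\preceq9p\Lambda_j+(\|Y_j\|^2-9p)_+I.\tag{5}$$
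By (P1), $\Lambda_j$ is a function of $\mathcal G_r(J)$ whenever $j\in J$. In particular, it does not depend on the other workers' messages in round $r$.

*Step 2: discounting the directions that many workers reveal.* Independently of everything else, draw $j_1,\dots,j_s$ uniformly from the workers, with replacement. Define
$$R_i=\Big(I+\sum_{l\le i}\Lambda_{j_l}\Big)^{-1},\qquad z_i=\frac{R_iu}{\sqrt{u^\top R_iu}}.$$
Note that $\|z_i\|\le1$. The Woodbury identity gives $R_i-R_{i+1}\succeq\frac12R_i\Lambda_{j_{i+1}}R_i$, and hence
$$z_i^\top\Lambda_{j_{i+1}}z_i\le2\Big(1-\frac{u^\top R_{i+1}u}{u^\top R_iu}\Big)\le2\log\frac{u^\top R_iu}{u^\top R_{i+1}u}.$$
Since $R_s\succeq I/(1+s)$, the right side sums to at most $2\log(1+s)$.

Draw $\iota$ independently and uniformly from $\{0,\dots,s-1\}$, and put $R=R_\iota$, $z=z_\iota$ and $J=\{j_1,\dots,j_\iota\}$. Because $j_{\iota+1}$ is a fresh uniform index, (5) implies
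$$\frac1m\sum_{j=1}^m\mathbb E\|Y_jz\|^2\le\frac{18p\log(1+s)}s+6e^{-p/2}.\tag{6}$$

*Step 3: Fisher information in the direction $z$.* Put $J^*=J\cup J'$. Let $Z$ consist of $\mathcal G_{r+1}(J^*)$ and the random indices of Step 2. Then $u$, $R$ and $z$ are functions of $Z$. The conditional density of $M$ given $Z$ is
$$\pi(M)\propto\phi(M)\prod_{j\in J^*}\phi(T_j-\theta M)\prod_{j\notin J^*}\ell_j(M),\qquad\ell_j(M)=\int\phi(T-\theta M)\psi_j(T)\,dT.$$
This is a mixture of Gaussian densities with covariance $(1+\chi)^{-1}I$, which justifies the integrations by parts below.

Let $\mathcal D$ be the sum of the second derivatives in the $p$ directions $e_iz^\top$. For $j\notin J^*$, we differentiate $\psi_j$ to compute the gradient, and $\phi$ to compute the second derivatives:
$$\frac{\nabla\ell_j}{\ell_j}=\theta\,\mathbb E[Y_j\mid M,Z],\qquad\frac{\mathcal D\ell_j}{\ell_j}=\theta^2\,\mathbb E\big[\|N_jz\|^2-p\|z\|^2\mid M,Z\big].$$
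Define
$$F=\mathbb E\big[\|(\nabla\log\pi)z\|^2\mid Z\big]=-\mathbb E[\mathcal D\log\pi\mid Z].$$
Using $-\mathcal D\log\ell=\|(\nabla\ell/\ell)z\|^2-\mathcal D\ell/\ell$ and Jensen's inequality, we find
$$\mathbb EF\le p+2s\theta^2p+\theta^2\sum_{j=1}^m\mathbb E\|Y_jz\|^2+\theta^2\,\mathbb E\Big\|\sum_{j\notin J^*}(pI-N_j^\top N_j)\Big\|.$$
The operator norm in the last term accounts for any dependence between $z$ and the noise. The set $J^*$ is independent of the noise, so this term involves a centered $p\times p$ Wishart matrix with at most $mp$ degrees of freedom. Its expected norm is at most $Cp\sqrt m$. Combining this with (6) and $s\le\min\{\sqrt m,p^2\}$ gives
$$\mathbb EF/p\le1+C\chi\log(1+s)/s.\tag{7}$$

*Step 4: from Fisher information to entropy.* Adding $\xi z^\top$ to $M$ adds $(z^\top u)\xi$ to $v_{r+1}$, and $(z^\top u)^2=u^\top Ru$. The conditional score of $v_{r+1}$ is therefore $\mathbb E[(\nabla\log\pi)z\mid v_{r+1},Z]/(z^\top u)$. Hence its conditional Fisher information is at most $F/(u^\top Ru)$.

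Stam's inequality (Stam, 1959) says that a density on $\mathbb R^p$ with Fisher information $\mathcal J$ has entropy at least $\frac p2\log(2\pi e\,p/\mathcal J)$. It follows that
$$\mathrm I(v_{r+1};\mathcal G_{r+1}(J'))\le\mathrm I(v_{r+1};Z)\le\frac p2\log\frac{\mathbb EF}p-\frac p2\,\mathbb E\log(u^\top Ru).\tag{8}$$

To bound the last term, fix the random indices. By Step 1, $R$ is a function of $\mathcal G_r(J)$. The function
$$u\mapsto(\det R)^{1/2}(u^\top Ru)^{-p/2}$$
is a probability density with respect to the uniform law on the sphere. It is the density of the direction of an $N(0,R^{-1})$ vector (Tyler, 1987). Since $u$ is marginally uniform, Gibbs' inequality shows that the expected logarithm of this density is at most $\mathrm I(u;\mathcal G_r(J))\le\mathrm I_r$. Averaging over the indices and using (5),
$$-\frac p2\,\mathbb E\log(u^\top Ru)\le\mathrm I_r+\frac12\,\mathbb E\log\det R^{-1}\le\mathrm I_r+\frac{s\bar b}{2p}.\tag{9}$$
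Substituting (7) and (9) into (8) completes the induction. ∎

The next lemma passes from vectors to a scalar. Write $v'$ and $v''$ for the two halves of a vector $v\in\mathbb R^p$.

**Lemma 3.** *Let $K=k$ and $\omega=(v_K'')^\top Bv_K'/p$. Let $\mathcal R$ consist of $\Pi_k$ and all layers except $B$. Then*
$$\mathbb E\big(\mathbb E[\omega\mid\mathcal R]\big)^2\le2\sqrt{\bar b}/p+C\sqrt{\mathrm I_K/p}.$$

*Proof.* Let $U$ consist of $\Pi_{k-1}$, the last message of worker 1, and the inputs of worker 1 other than $B$. By (P1), the conditional covariance $\Sigma$ of the vectorized matrix $B$ given $\mathcal R$ is a function of $U$.

If $\Sigma$ has eigenvalues $\sigma_i$, then the relative entropy in (P2) is at least $\frac12\sum(\sigma_i-1-\log\sigma_i)\ge\frac14\sum(1-\sigma_i)_+^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{tr}(I-\Sigma)_+\le p\sqrt{\bar b}.\tag{10}$$

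Put $w=v_K''\otimes v_K'/p$. Since $B$ is independent of $v_K$, we have $\mathbb E\omega^2=\mathbb E\|w\|^2$. Therefore
$$\mathbb E(\mathbb E[\omega\mid\mathcal R])^2=\mathbb E\,w^\top(I-\Sigma)w\le\mathbb E\,w^\top(I-\Sigma)_+w.$$

The variable $U$ is a function of $\mathcal G_K(\{1\})$, so $\mathrm I(v_K;U)\le\mathrm I_K$. Talagrand's inequality (Talagrand, 1996) bounds the squared Wasserstein distance to the standard Gaussian by twice the relative entropy. Applying it conditionally on $U$ yields a standard Gaussian vector $G$, independent of $U$, with $\mathbb E\|v_K-G\|^2\le2\mathrm I_K$.

Let $w_0=G''\otimes G'/p$. Then $\mathbb E[w_0w_0^\top\mid U]=I/p^2$, and
$$\mathbb E\|w-w_0\|^2\le p^{-2}\,\mathbb E\big[\|v_K-G\|(\|v_K\|+\|G\|)^3\big]\le C\sqrt{\mathrm I_K/p}.$$
Finally, $w^\top(I-\Sigma)_+w\le2w_0^\top(I-\Sigma)_+w_0+2\|w-w_0\|^2$. Take expectations and use (10). ∎

Both results also hold conditionally on shared coins, since they hold for each value of the coins.

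## Appendix C. Proof of Theorem 2

We construct a random instance, independent of the partition, on which an accurate protocol would contradict Appendix B. Let $\epsilon_0$ be a sufficiently small absolute constant. The constants in the parameter choices below are selected after $\epsilon_0$, and the constant in Theorem 2 is selected last.

### C.1. Parameters

Take $K=k$ for part (a), and $K=k+1$ for part (b). Put
$$p=2\Big\lfloor\frac d{2K+2}\Big\rfloor,\qquad s=\Big\lfloor\min\Big\{\sqrt m,\frac{cp^2}{K\bar b}\Big\}\Big\rfloor,\qquad\chi=\frac{cs}{K\log n},\qquad\zeta=\frac c{K^4},$$
and
$$N=\lceil2n/L\rceil,\qquad\bar N=\lceil2N/m\rceil,\qquad\theta^2=\chi/m,\qquad\lambda^2=\theta^2/(2\bar N).$$
The hypotheses give $dN\le n$ and $N/m\ge C\log n$. They also ensure that $p$, $s$ and $\chi$ exceed any prescribed fixed power of $2k\log n$. By Proposition 1,
$$\mathrm I_K\le\epsilon_0p,\qquad\bar b\le\epsilon_0p^2.\tag{11}$$
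Furthermore, $\chi/(6N)\le\lambda^2\le1$, and so
$$(\zeta\lambda)^2\ge\frac{c\rho}{k^{13}\log n}\ge\frac{\rho_-}{\epsilon_0}.\tag{12}$$

### C.2. The Instance

Choose disjoint blocks of $p$ coordinates, numbered $0,\dots,K$. Let $g=v_0$ be a unit vector in block $0$. For each coordinate $i\le d$, create $N$ rows of the form
$$\sqrt{n/N}\,(e_i+\zeta\xi),$$
and call $i$ their *anchor*. If $i$ lies in block $r-1$, where $1\le r\le K$, then $\xi$ is supported on block $r$, and
$$\sqrt p\,\xi\sim N(\lambda M_re_i,I_p).$$
Here $e_i$ is read as a basis vector within its block, and the rows are independent given $M_1,\dots,M_K$. For all other anchors, $\xi=0$. The remaining $n-dN$ rows are zero. This instance is the Newton system at $w=0$ for $f(w)=\frac1{2n}\sum_i(x_i^\top w)^2+g^\top w$.

**Simulation.** The workers of Appendix B can generate this instance without communicating. They first draw the partition from shared coins. The number of rows that a given worker holds with a given anchor is hypergeometric with mean $N/m$. With probability at least $1-1/n$, all these counts lie in $[1,\bar N]$. If they do not, the workers abort.

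Given $M_r$, the vector $X_{rj}e_i/\sqrt{2\bar N}$ has the law of the mean of $\bar N$ independent $N(\lambda M_re_i,I_p)$ vectors. Worker $j$ takes $\bar N$ fresh standard Gaussian vectors from the coins, centers them, and adds this mean. The results are independent vectors with the required law, and the worker keeps as many as it needs. Conditionally on any partition that does not cause an abort, the instance has the law described above.

**Lemma 4.** *With probability at least $1-4\epsilon_0$, we have $0.9I\preceq H\preceq1.1I$ and $\max_i\|x_i\|^2\le0.6L$, and block $K$ of $\Delta$ equals $(-\zeta\lambda)^Ky$ for a vector $y$ satisfying*
$$\|y-v_K/\sqrt p\|\le\epsilon_0,\qquad\|y\|\le2.$$

*Proof.* The matrix $H$ is block tridiagonal on blocks $0,\dots,K$, and is the identity on the other coordinates. Its diagonal blocks are $I+\zeta^2D_r$, where $D_0=0$, and $D_r$ is $N^{-1}$ times the sum of $\xi\xi^\top$ over the vectors $\xi$ supported on block $r$. Its subdiagonal blocks are $\zeta A_r$, where
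$$A_r=(\lambda M_r+N^{-1/2}G_r)/\sqrt p$$
and $G_r$ is standard Gaussian.

With probability at least $1-Cne^{-cp}\ge1-\epsilon_0$, all the quantities $\|M_r\|/\sqrt p$, $\|G_r\|/\sqrt p$, $\|D_r\|$ and $\|\xi\|$ are at most $C$. Since $\zeta$ is small, this proves the claims about $H$ and the rows.

The Schur complements in block elimination are
$$Q_0=I,\qquad Q_r=I+\zeta^2D_r-\zeta^2A_rQ_{r-1}^{-1}A_r^\top.$$
By induction, $\|Q_r-I\|\le C\zeta^2$. Block $K$ of $\Delta$ is $(-\zeta)^KQ_K^{-1}A_K\cdots Q_1^{-1}A_1v_0$. Hence
$$y=(M_K/\sqrt p+E_K)\cdots(M_1/\sqrt p+E_1)v_0,\qquad\|E_r\|\le\eta:=C(\zeta^2+\chi^{-1/2}).$$

For a fixed matrix $A$, the Chevet–Gordon bound gives $\mathbb E\|M_rA\|\le\sqrt p\|A\|+\|A\|_F$ (Halko et al., 2011, Proposition 10.1). A product of consecutive factors $M_r/\sqrt p$ has expected squared Frobenius norm $p$. By induction, a product of $l$ such factors has expected operator norm at most $l+1$. So, with probability at least $1-\epsilon_0$, all these products have norm at most $V=2K^3/\epsilon_0$.

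Expanding the formula for $y$ according to the positions of the factors $E_r$ gives
$$\|y-p^{-K/2}M_K\cdots M_1v_0\|\le V\big((1+V\eta)^K-1\big)\le\epsilon_0/2,$$
because $\zeta=cK^{-4}$ and $\chi\ge CK^{14}$.

Finally,
$$p^{-K/2}M_K\cdots M_1v_0=\frac{v_K}{\sqrt p}\prod_{r=1}^{K-1}\frac{\|v_r\|}{\sqrt p},\qquad\mathbb E\sum_{r=1}^K\Big|\frac{\|v_r\|}{\sqrt p}-1\Big|\le\frac{CK}{\sqrt p}.$$
Since $p\ge CK^2$, Markov's inequality finishes the proof. ∎

### C.3. The Newton Step

Suppose that (b) is false, and run the protocol on the simulated instance. By (12), its error guarantee is at most $\epsilon_0(\zeta\lambda)^K$. On $\mathcal C(L,2)$ we have $\|\widehat\Delta-\Delta\|\le2\varepsilon_{\rm step}$. By Lemma 4, rescaling block $K$ of $\widehat\Delta$ gives an estimate of $v_K$ with error at most $3\epsilon_0\sqrt p$, with probability at least $1/2$.

This estimate is a function of the coins and $\Pi_k=\Pi_{K-1}$. Every ball of radius $3\epsilon_0\sqrt p$ has standard Gaussian measure at most $(5\epsilon_0)^p$. By Fano's inequality and (11), the success probability is at most
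$$\frac{\epsilon_0p+\log2}{p\log(1/(5\epsilon_0))}<\frac12.$$
This contradiction proves (b).

### C.4. The Newton Decrement

Modify each row whose anchor $i$ lies in the first half of block $K$, replacing it by
$$\sqrt{n/N}\,(e_i+n^{-3}\xi),$$
where $\xi$ is an independent standard Gaussian vector on the second half of block $K$. In the simulation, worker 1 uses the columns of $B$ for one of its rows with each such anchor. All the other new vectors come from the coins.

Let $H$, $\Delta$, $\delta$ and $y$ refer to the unmodified instance. The modified Hessian is $H+E$, where $E$ is supported on block $K$ and
$$E=n^{-3}(W+W^\top)+n^{-6}D_*.$$
The only nonzero part of $W$ maps the first half of block $K$ to the second half. It equals $(B+B_0)/N$, where $B_0$ is determined by the coins.

With probability at least $1-\epsilon_0$, all the new vectors have norm at most $C\sqrt p$. In that case $\|W\|\le Cp$ and $\|D_*\|\le Cp^2$. If the event of Lemma 4 also holds, then the modified instance belongs to $\mathcal C(L,2)$. Its squared decrement is
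$$\begin{aligned}\delta_*^2&=\delta^2-\Delta^\top E\Delta+\Delta^\top E(H+E)^{-1}E\Delta\\&=\delta^2-\frac{2(\zeta\lambda)^{2K}}{n^3N}\Big[(y'')^\top(B+B_0)y'+O(1/n)\Big].\end{aligned}\tag{13}$$
Here we used that $E$ acts only on block $K$, and that $Np^2\le n^2$.

Suppose that (a) is false, and include the coins in $\mathcal R$. The quantities $\delta^2$, $y$, $B_0$ and $\widehat\delta^2$ are all functions of $\mathcal R$. When the protocol succeeds, (12) and (13) give an $\mathcal R$-measurable number $\widehat\omega$ that is within $O(1/n)$ of $(y'')^\top By'$.

The matrix $B$ is independent of the unmodified instance and of $v_K$. Conditionally on these, and on the event of Lemma 4, the difference $(y'')^\top By'-\omega$ is a centered Gaussian with variance at most $C\epsilon_0^2$. For small $\epsilon_0$, it follows that
$$\mathbb P\big(|\widehat\omega-\omega|\le0.001\big)\ge0.89.$$

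We have $\mathbb E\omega^2=1/4$. Since $p$ is large, we also have $\mathbb E|\omega|=\sqrt{2/\pi}\,(\mathbb E\|v_K'\|)^2/p\ge0.39$. Applying the Cauchy–Schwarz inequality on the failure event,
$$\mathbb E[\omega\operatorname{sign}(\widehat\omega)]\ge0.39-0.002-2\cdot\tfrac12\sqrt{0.11}>0.05.$$
On the other hand, Lemma 3 and (11) give
$$\mathbb E[\omega\operatorname{sign}(\widehat\omega)]\le\mathbb E\big|\mathbb E[\omega\mid\mathcal R]\big|\le C\epsilon_0^{1/4}<0.05,$$
where $C$ does not depend on $\epsilon_0$. This contradiction proves (a). ∎
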